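\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amsfonts,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\vp}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\Sec}{Sec}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}

\begin{document}

\title{Perturbations of frames and stable phase retrieval on cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A frame with upper frame bound $B$ which does $C$-stable phase retrieval is known to retain stability under perturbations of squared size less than $2^{-4}C^{-4}B^{-1}$. We study the same problem when the signals are restricted to a closed cone $K$ in a finite dimensional Hilbert space. We prove a dimension free bound of the same order when $K$ has bounded curvature, which includes the rank one matrices. For semialgebraic cones in $\R^n$ and algebraic cones in $\C^n$, we show that the order $C^{-4}$ can be improved only if $K$ is a finite union of subspaces which pairwise meet in $\{0\}$. For these two classes, stable phase retrieval on $K$ always survives sufficiently small perturbations if and only if $K\setminus\{0\}$ is a $C^1$ manifold. For $k\geq2$ and $n\geq 2k-1$, we construct a Parseval frame in dimension $n$ which does stable phase retrieval on the $(2k-2)$-sparse vectors but fails phase retrieval on the $k$-sparse vectors after an arbitrarily small rotation. This cannot happen with $2k-1$ in place of $2k-2$.
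\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval asks for the recovery of a vector from the magnitudes of its frame coefficients. In practice the frame is known only approximately, and the vector usually has some structure, such as being sparse or being a matrix of low rank. We show that the geometry of the set of structured vectors decides how much error in the frame can be tolerated.

Throughout, $H$ is a finite dimensional Hilbert space over $\F=\R$ or $\C$, and all families of vectors are finite. The analysis operator of $X=(x_j)_{j\in J}\subseteq H$ is $\Theta_Xf=(\langle f,x_j\rangle)_{j\in J}$. The family is a \emph{frame} if it spans $H$. It has \emph{upper frame bound} $B$ if $\|\Theta_X\|^2\leq B$, and it is \emph{Parseval} if $\Theta_X$ is an isometry. For a second family $Y=(y_j)_{j\in J}$ and $f,g\in H$ we write
\[
\|X-Y\|^2=\sum_{j\in J}\|x_j-y_j\|^2,\quad d(f,g)=\min_{|\lambda|=1}\|f-\lambda g\|,\quad D_X(f,g)=\big\||\Theta_Xf|-|\Theta_Xg|\big\|_{\ell_2(J)}.
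\]
By a \emph{cone} we mean a closed set $K\subseteq H$ which contains a nonzero vector and satisfies $\lambda K\subseteq K$ for all $\lambda\in\F$. We say that $X$ does \emph{phase retrieval on $K$} if $D_X(f,g)=0$ implies $d(f,g)=0$ for $f,g\in K$. It does \emph{$C$-stable phase retrieval on $K$} if
\[
d(f,g)\leq C\,D_X(f,g)\qquad\text{for all }f,g\in K.
\]
Taking $g=0$ shows that $C^{-1}\leq\sqrt B$.

The effect of a perturbation on frame bounds was determined by Christensen \cite{C}, and Balan \cite{B} showed that phase retrieval on $H$ is an open condition. Alharbi, Freeman, Ghoreishi, Lois, and Sebastian obtained the following dimension free estimate.

\begin{thm}[\cite{AFGLS}]\label{T:source}
Let $X$ be a frame with upper frame bound $B$ which does $C$-stable phase retrieval on $H$. If $\|X-Y\|^2<\vp<2^{-4}C^{-4}B^{-1}$, then $Y$ does $C(1-4C^2\sqrt{\vp B})^{-1/2}$-stable phase retrieval on $H$.
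\end{thm}

They ask what happens when stability is required only on a subset of interest. Their proof passes from $f,g$ to an orthogonal pair on the line through $f$ and $g$, and this pair need not belong to the subset. We measure how quickly such lines leave a cone. Say that $K$ has \emph{curvature at most $\kappa$} if
\begin{equation}\label{E:curv}
\|z\|\dist(z,K)\leq\kappa\|z-f\|\|z-g\|\quad\text{for all }f,g\in K,\ s\in\R,\ z=(1-s)f+sg.
\end{equation}
This is a homogeneous relative of Federer's condition of positive reach \cite{F}. The matrices of rank at most one, of any size, have curvature at most $1$ (Example \ref{X:rank}). Our first theorem extends the bound $C^{-4}B^{-1}$ to this setting and shows that here it is optimal.

\begin{thm}\label{T:curv}
\begin{enumerate}
\item Let $\kappa\geq1$, let $K$ be a cone of curvature at most $\kappa$, and let $X$ be a frame with upper frame bound $B$ which does $C$-stable phase retrieval on $K$. If $\|X-Y\|^2<\vp<2^{-9}\kappa^{-2}C^{-4}B^{-1}$, then $Y$ does $C\big(1-C(2^9\kappa^2\vp B)^{1/4}\big)^{-1}$-stable phase retrieval on $K$.
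\item There is a universal constant $c$ so that for all $\kappa\geq4$, $B>0$, and $C\geq cB^{-1/2}$, there are $K\subseteq\F^3$ and $X$ as in (1), and a family $Y$ with $\|X-Y\|^2\leq c\kappa^{-2}C^{-4}B^{-1}$ which fails phase retrieval on $K$.
\end{enumerate}
\end{thm}

Our main theorem concerns one cone at a time. Let $\vp_K(C)$ be the supremum of all $\vp\geq0$ such that, whenever a frame $X$ with upper frame bound $1$ does $C$-stable phase retrieval on $K$, every $Y$ with $\|X-Y\|^2<\vp$ does phase retrieval on $K$. For upper frame bound $B$ the corresponding threshold is $B\vp_K(\sqrt B\,C)$, so the order $C^{-4}$ corresponds exactly to $C^{-4}B^{-1}$. We call $K$ \emph{flat} if it is a finite union of subspaces which pairwise meet in $\{0\}$. Submanifolds have no boundary, and their components may have different dimensions.

\begin{thm}\label{T:main}
Let $K$ be a semialgebraic cone in $\R^n$ or a complex algebraic cone in $\C^n$. The following hold, where the estimates are for large $C$ and have constants depending on $K$.
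\begin{enumerate}
\item If $K$ is flat, then $\vp_K(C)\asymp C^{-2}$.
\item If $K$ is not flat, then $\vp_K(C)\lesssim C^{-4}$. If in addition $K\setminus\{0\}$ is a $C^2$ submanifold, then $\vp_K(C)\asymp C^{-4}$.
\item We have $\vp_K(C)>0$ for all $C$ if and only if $K\setminus\{0\}$ is a $C^1$ submanifold. If it is not, then there are a frame $(x_j)_{j\in J}$ which does stable phase retrieval on $K$ and invertible operators $S_m\to I$ such that each $(S_mx_j)_{j\in J}$ fails phase retrieval on $K$.
\end{enumerate}
In each of the lower bounds for $\vp_K(C)$, the perturbed family does $2C$-stable phase retrieval on $K$.
\end{thm}

A complex variety which is a $C^1$ manifold is nonsingular \cite[\S2]{M}. Thus for a complex algebraic cone the threshold has order $C^{-2}$, has order $C^{-4}$, or is eventually $0$, and nothing else occurs.

The last case includes the set $\Sigma_k$ of vectors in $\F^n$ with at most $k$ nonzero coordinates when $2\leq k<n$, and the $p\times q$ matrices of rank at most $k$ when $2\leq k<\min(p,q)$. For sparse vectors we also determine how much additional stability is needed to restore a perturbation theorem.

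\begin{thm}\label{T:sparse}
Let $k\geq2$ and $n\geq2k-1$.
\begin{enumerate}
\item Let $0\leq r\leq k-1$, and let $X$ be a frame of $\F^n$ with upper frame bound $B$ which does $C$-stable phase retrieval on $\Sigma_{2k-1-r}$. If $\|X-Y\|^2<\vp$, then
\[
D_Y(f,g)\geq\big(C^{-1}-4\sqrt{Br/k}-\sqrt{2\vp}\big)\,d(f,g)\qquad\text{for all }f,g\in\Sigma_k.
\]
\item There is a Parseval frame $X=(x_j)_{j\in J}$ of $\F^n$ with $|J|\leq cn$ which does $c\sqrt{k/r}$-stable phase retrieval on $\Sigma_{2k-1-r}$ for every $1\leq r\leq k-1$, where $c$ is universal. However, for every $\vp>0$ there is a rotation $U$ of a single plane such that $Y=(Ux_j)_{j\in J}$ satisfies $\|X-Y\|^2<\vp$ and fails phase retrieval on $\Sigma_k$.
\end{enumerate}
\end{thm}

Hence stability on $\Sigma_{2k-1}$ protects phase retrieval on $\Sigma_k$, while stability on $\Sigma_{2k-2}$ does not. For Parseval frames and $r\geq1$, the critical stability constant on $\Sigma_{2k-1-r}$ has order $\sqrt{k/r}$. The choice $r=k-1$ gives frames which are stable on $\Sigma_k$ with a universal constant and tolerate no perturbation.

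The positive results use the monotonicity behind the orthogonal reduction of \cite{AAFG}. The flat case follows quickly from that reduction and is included for comparison. Perturbations of stable phase retrieval subspaces are treated in \cite[Section 4.4]{FOPT}. Our counterexamples start from a frame contained in two hyperplanes, which is the classical obstruction to phase retrieval \cite{BCE}. The closest work on structured sets that we know is that of Amir, Bendory, Dym, and Edidin \cite{ABDE}. They deduce stability on a union of subspaces, or on a manifold, from injectivity on a larger set built from sums of the subspaces or from tangent spaces. Those results are sufficient conditions for the stability of a fixed measurement map, whereas we ask whether stability passes to nearby maps.

Section \ref{S:pos} contains the positive results, and Sections \ref{S:neg} and \ref{S:ex} contain the counterexamples. In Section \ref{S:comp} we compare our notion of stability with Balan's. We do not determine the order of $\vp_K(C)$ for real cones which are $C^1$ but not $C^2$. We also do not treat recovery up to independent phases on separated islands, which is another part of the question in \cite{AFGLS}.

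\section{Perturbations of frames on cones}\label{S:pos}

The following is a form of the monotonicity in \cite[Theorem 2.1]{AAFG}.

\begin{lem}\label{L:mono}
For every family $Y$, all $u,v\in H$, and all $t\geq1$,
\[
D_Y(u+tv,u-tv)\leq tD_Y(u+v,u-v).
\]
\end{lem}

\begin{proof}
For scalars $a,b$, not both zero, we have
\[
t^{-1}\big||a+tb|-|a-tb|\big|=\frac{4|\re(a\overline b)|}{|a+tb|+|a-tb|}.
\]
The denominator is an even convex function of $t$, so it is nondecreasing for $t>0$. Apply this to each frame coefficient.
\end{proof}

Rather than pulling two close vectors apart until they are orthogonal, we stop at a scale $\theta$ at which they are still near the cone.

\begin{prop}\label{P:pos}
Let $K\subseteq L$ be cones, $0<\theta\leq1$, and $\delta\geq0$. Suppose that
\begin{equation}\label{E:delta}
\dist\Big(u\pm\theta\frac{v}{\|v\|},L\Big)\leq\delta\quad\text{whenever }\|u\|=1,\ 0<\|v\|\leq\theta,\text{ and }u+v,\,u-v\in K.
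\end{equation}
Let $X$ have upper frame bound $B$ and do $C$-stable phase retrieval on $L$. If $\|X-Y\|^2\leq\vp$, then
\[
D_Y(f,g)\geq\Big(\frac1C-\frac{2\sqrt B\,\delta+\sqrt{2\vp}}{\theta}\Big)d(f,g)\qquad\text{for all }f,g\in K.
\]
\end{prop}

\begin{proof}
We may assume that $d(f,g)>0$ and $\langle f,g\rangle\geq0$. Write $f=u+v$ and $g=u-v$. Then $\langle u,v\rangle$ is real, $0<\|v\|\leq\|u\|$, and $d(f,g)=2\|v\|$. By scaling we may assume that $\|u\|=1$.

Let $t=\max(1,\theta/\|v\|)$ and $w=tv$, so that $\theta\leq\|w\|\leq1$. As $\langle u+w,u-w\rangle=1-\|w\|^2\geq0$, we have $d(u+w,u-w)=2\|w\|$. Both $u+w$ and $u-w$ are within $\delta$ of $L$, by \eqref{E:delta} if $t>1$ and trivially if $t=1$. Comparing them with nearest points of $L$ and using $C^{-1}\leq\sqrt B$ gives
\[
D_X(u+w,u-w)\geq C^{-1}(2\|w\|-2\delta)-2\sqrt B\,\delta\geq2C^{-1}\|w\|-4\sqrt B\,\delta.
\]
We have $\|\Theta_X-\Theta_Y\|\leq\sqrt\vp$ and $\|u+w\|+\|u-w\|\leq2\sqrt2$. Thus, by Lemma \ref{L:mono},
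\[
\frac{D_Y(f,g)}{d(f,g)}\geq\frac{D_Y(u+w,u-w)}{2\|w\|}\geq\frac1C-\frac{2\sqrt B\,\delta+\sqrt{2\vp}}{\|w\|}.
\]
The result follows as $\|w\|\geq\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:curv}(1)]
Let $\theta^2=\sqrt{2\vp/B}/(4\kappa)$. Since $C^{-4}\leq B^2$, we have $\vp\leq B/2$ and hence $\theta\leq1/2$. Each point $z=u\pm\theta v/\|v\|$ in \eqref{E:delta} satisfies $\|z\|\geq1/2$ and
\[
\|z-(u+v)\|\,\|z-(u-v)\|=\theta^2-\|v\|^2\leq\theta^2.
\]
By \eqref{E:curv}, Proposition \ref{P:pos} applies with $L=K$ and $\delta=2\kappa\theta^2$. The amount subtracted from $1/C$ is
\[
4\kappa\sqrt B\,\theta+\sqrt{2\vp}/\theta=(2^9\kappa^2\vp B)^{1/4}<1/C.\qedhere
\]
\end{proof}

\begin{ex}\label{X:rank}
The cone $K$ of $p\times q$ matrices of rank at most one, with the Hilbert--Schmidt norm, has curvature at most $1$.
\end{ex}

\begin{proof}
We may assume that $p,q\geq2$. Let $f=ab^*$ and $g=ce^*$. The product of the two largest singular values of $\alpha f+\beta g$ is $|\alpha\beta|\|a\wedge c\|\|b\wedge e\|$. For $z=(1-s)f+sg$ this gives
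\[
\sigma_1(z)\sigma_2(z)=|s(1-s)|\,\sigma_1(f-g)\sigma_2(f-g)\leq\tfrac12|s(1-s)|\|f-g\|^2=\tfrac12\|z-f\|\|z-g\|.
\]
As $z$ has rank at most two, $\dist(z,K)=\sigma_2(z)$ and $\|z\|\leq\sqrt2\,\sigma_1(z)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{T:main}]
Suppose that $K\setminus\{0\}$ is a $C^1$ submanifold. Near each unit vector of $K$, the set $K$ is the graph of a $C^1$ map $\varphi$ over its tangent space. On a small closed ball around that vector, the map $G(p+q)=q-\varphi(p)$, with $p$ tangent and $q$ normal, vanishes on $K$ and satisfies $\dist(z,K)\leq\|G(z)\|$. By compactness there are finitely many such balls and $0<\theta_0<1$ so that every ball of radius $3\theta_0$ centered at a unit vector of $K$ lies in one of them.

Let $\omega(\theta)$ be the largest oscillation of the derivative of one of these maps $G$ over a set of diameter at most $2\theta$. Then $\omega(\theta)\to0$ as $\theta\to0$. We have $\omega(\theta)=O(\theta)$ in the $C^2$ case and $\omega=0$ in the flat case.

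Let $\theta\leq\theta_0$, and let $u,v$ be as in \eqref{E:delta}. The segment $u+sv/\|v\|$, $|s|\leq\theta$, lies in one of the balls. The function $h(s)=G(u+sv/\|v\|)$ vanishes at $s=\pm\|v\|$, so $h'$ has mean zero between these two points. Hence $\|h'\|\leq\omega(\theta)$ on $[-\theta,\theta]$, and $\|h(\pm\theta)\|\leq\theta\omega(\theta)$. This proves \eqref{E:delta} with $L=K$ and $\delta=\theta\omega(\theta)$.

Now let $B=1$ and choose $\theta\leq\theta_0$ with $\omega(\theta)\leq1/(8C)$. By Proposition \ref{P:pos}, if $\|X-Y\|^2\leq\theta^2/(32C^2)$ then $Y$ does $2C$-stable phase retrieval on $K$. Such a $\theta>0$ always exists. We may take $\theta\asymp1/C$ in the $C^2$ case and $\theta=\theta_0$ in the flat case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:sparse}(1)]
We apply Proposition \ref{P:pos} with $K=\Sigma_k$, $L=\Sigma_{2k-1-r}$, and $\theta=1$. Let $u,v$ be as in \eqref{E:delta}. If $u+v$ and $u-v$ have disjoint supports, then $\|v\|=1$ and $u\pm v/\|v\|\in K$. Otherwise each of $u\pm v/\|v\|$ is supported on a set of $2k-1$ coordinates and has norm at most $2$. Deleting the $r$ smallest of these coordinates moves it by at most $2\sqrt{r/(2k-1)}$. Thus we may take $\delta=2\sqrt{r/k}$.
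\end{proof}

\section{Frames which tolerate only small perturbations}\label{S:neg}

We will use the identity
\begin{equation}\label{E:pol}
|\langle f,z\rangle|^2-|\langle g,z\rangle|^2=\re\big(\langle f+g,z\rangle\overline{\langle f-g,z\rangle}\big).
\end{equation}
Call a family $(x_j)_{j\in J}$ \emph{adapted} to $(u,v)$ if $\re(\langle u,x_j\rangle\overline{\langle v,x_j\rangle})=0$ for all $j\in J$.

\begin{lem}\label{L:kill}
Let $u,v$ be linearly independent and let $(x_j)_{j\in J}$ be adapted to $(u,v)$. Suppose that $f_m,g_m\in K$ and $t_m>0$ satisfy $(f_m+g_m)/2\to u$ and $t_m(f_m-g_m)\to v$. Then there are invertible operators $S_m\to I$, defined for large $m$, such that $(S_mx_j)_{j\in J}$ fails phase retrieval on $K$.
\end{lem}

\begin{proof}
Let $T_m$ send $u$ to $(f_m+g_m)/2$, send $v$ to $t_m(f_m-g_m)$, and fix $\{u,v\}^\perp$. Then $T_m\to I$. For large $m$ the operator $T_m$ is invertible, so $f_m$ and $g_m$ are linearly independent. Put $S_m=(T_m^*)^{-1}$. Then $\langle T_mz,S_mx_j\rangle=\langle z,x_j\rangle$ for all $z$, and \eqref{E:pol} gives $|\langle f_m,S_mx_j\rangle|=|\langle g_m,S_mx_j\rangle|$ for all $j$.
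\end{proof}

For $u\in K\setminus\{0\}$, the \emph{tangent cone} $\Tan(u)$ consists of all limits of $t_m(f_m-u)$, and the \emph{paratangent cone} $\Sec(u)$ consists of all limits of $t_m(f_m-g_m)$. Here $t_m>0$, and $f_m,g_m\in K$ converge to $u$. We have $\F u\subseteq\Tan(u)\subseteq\Sec(u)=-\Sec(u)$. Replacing $f_m$ by $(1+\zeta/t_m)f_m$ shows that both cones are invariant under adding $\zeta u$ for $\zeta\in\R$. Lemma \ref{L:kill} applies to every $v\in\Sec(u)\setminus\F u$.

For the rest of this section, $u$ and $v$ are orthonormal and $P=\spn\{u,v\}$. We write
\[
f=f_uu+f_vv+f',\qquad f'\perp P,
\]
and let $Q_u$ and $Q_v$ be the orthogonal projections onto $u^\perp$ and $v^\perp$. The next lemma shows that two vectors which are hard to distinguish in both hyperplanes must lie in a narrow wedge around $P$.

\begin{lem}\label{L:wedge}
Let $d=d(f,g)>0$ and $0\leq\xi\leq1/4$. Suppose that $d(Q_uf,Q_ug)\leq\xi d$ and $d(Q_vf,Q_vg)\leq\xi d$. Then
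\[
|f_u|\geq d/4,\qquad|f_v|\geq d/4,\qquad\|f'\|\leq4\xi|f_v|,
\]
and the same holds for $g$. If $\F=\R$, then $f_uf_vg_ug_v<0$.
\end{lem}

\begin{proof}
Multiply $g$ by a unimodular scalar so that $\|Q_v(f-g)\|\leq\xi d$, and choose $|\lambda|=1$ with $\|Q_u(f-\lambda g)\|\leq\xi d$. Then
\begin{align*}
d&\leq\|f-g\|\leq|f_v-g_v|+\xi d\leq|\lambda-1||f_v|+2\xi d,\\
d&\leq\|f-\lambda g\|\leq|f_u-\lambda g_u|+\xi d\leq|\lambda-1||f_u|+2\xi d,\\
|\lambda-1|\|f'\|&\leq\|f'-g'\|+\|f'-\lambda g'\|\leq2\xi d.
\end{align*}
Thus $|\lambda-1||f_u|$ and $|\lambda-1||f_v|$ are at least $d/2$. This gives the three inequalities for $f$, and those for $g$ follow by symmetry. If $\F=\R$, then $\lambda=-1$. Hence $|f_u-g_u|\leq d/4$ and $|f_v+g_v|\leq d/4$, which forces $f_ug_u>0$ and $f_vg_v<0$.
\end{proof}

Every frame which does phase retrieval on a finite dimensional space does so stably \cite[Corollary 2.3]{AAFG}. By scaling, there are frames of $u^\perp$ and of $v^\perp$ which do $1$-stable phase retrieval on these hyperplanes. Let $Z$ be their union, together with the vector $u+iv$ if $\F=\C$. Then $Z$ is a frame of $H$ which is adapted to $(u,v)$, and
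\begin{equation}\label{E:Z}
d(Q_uf,Q_ug)\leq D_Z(f,g),\qquad d(Q_vf,Q_vg)\leq D_Z(f,g).
\end{equation}
In particular $\big||f_u|-|g_u|\big|$ and $\big||f_v|-|g_v|\big|$ are at most $D_Z(f,g)$. If $\F=\C$, then so is $\big||f_u-if_v|-|g_u-ig_v|\big|$.

\begin{lem}\label{L:local}
Suppose that
\begin{equation}\label{E:side}
\re(f_u\overline{f_v})>0\qquad\text{for all }f\in K\cap P\text{ with }f_v\neq0.
\end{equation}
Then for every $\tau>0$ there is $0<\xi\leq1/4$ such that $|f_v|\leq\tau|f_u|$ whenever $f,g\in K$, $d(f,g)>0$, and $D_Z(f,g)\leq\xi d(f,g)$.
\end{lem}

\begin{proof}
Otherwise there is a sequence of pairs $f,g\in K$, whose index we suppress, with $|f_v|>\tau|f_u|$ and $D/d\to0$, where $D=D_Z(f,g)$ and $d=d(f,g)$. Scale so that $\max(\|f\|,\|g\|)=1$, whence $D\to0$. Multiply $g$ by a unimodular scalar so that $\|Q_v(f-g)\|\leq D$, and pass to a subsequence along which $f$ and $g$ converge.

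By Lemma \ref{L:wedge} both limits lie in $K\cap P$, and by \eqref{E:Z} their coordinates have the same moduli. So both limits are unit vectors with nonzero $v$-coordinate. Put $p=f_u\overline{f_v}$ and $q=g_u\overline{g_v}$. By \eqref{E:side}, the numbers $\re p$, $\re q$, and $|f_u|$ are eventually bounded below by a positive constant.

We have $|f_u|^2-|g_u|^2=O(D)$ and $|f_v|^2-|g_v|^2=O(D)$, and therefore $|p|^2-|q|^2=O(D)$. We also have $\im p-\im q=O(D)$. This is trivial if $\F=\R$, and if $\F=\C$ it follows from
\[
|f_u-if_v|^2=|f_u|^2+|f_v|^2-2\im p.
\]
Hence $(\re p)^2-(\re q)^2=O(D)$, and so $p-q=O(D)$. Now
\[
f_u\overline{(f_v-g_v)}=p-q-(f_u-g_u)\overline{g_v}=O(D).
\]
Thus $d\leq|f_v-g_v|+D=O(D)$, which is a contradiction.
\end{proof}

When $K$ curves away from $P$, only very close pairs near the line $\F u$ can be badly separated by $Z$. We add one vector to separate them. This vector has norm of order $\eta$, but it is within distance of order $\eta^2$ of $u^\perp$.

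\begin{prop}\label{P:curved}
Let $u\in K$ and $v\in\Sec(u)$. Suppose that $M>0$ and $0<\xi_0\leq1/4$ are such that
\begin{equation}\label{E:star}
|f_v|\leq M\xi|f_u|\quad\text{whenever }0<\xi\leq\xi_0,\ f,g\in K,\ d(f,g)>0,\ D_Z(f,g)\leq\xi d(f,g).
\end{equation}
Let $0<\eta\leq\min(\xi_0,1/M)$. Then $X_\eta=Z\sqcup\{M\eta^2u+\eta v\}$ does $(20/\eta)$-stable phase retrieval on $K$, and there is a family $Y$ with $\|X_\eta-Y\|^2<2M^2\eta^4$ which fails phase retrieval on $K$.
\end{prop}

\begin{proof}
The frame $Z\sqcup\{\eta v\}$ is adapted to $(u,v)$ and is at distance $M\eta^2$ from $X_\eta$. So Lemma \ref{L:kill} provides $Y$.

For stability we use the following estimate. If $t>0$ and $|b|,|b'|\leq t/10$, then
\begin{equation}\label{E:lin}
\big||t+b|-|t+b'|-\re(b-b')\big|\leq|b-b'|/5.
\end{equation}
Indeed, the gradient $(t+b)/|t+b|$ of $b\mapsto|t+b|$ is within $2|b|/t$ of $1$.

Suppose that $f,g\in K$ satisfy $d=d(f,g)>0$ and $D=D_{X_\eta}(f,g)\leq\eta d/20$. Put $\theta=M\eta\leq1$. By Lemma \ref{L:wedge} and \eqref{E:star}, we have $d/4\leq|f_v|\leq\theta|f_u|/20$. Multiply $f$ and $g$ by unimodular scalars so that $s=f_u>0$ and $\|Q_v(f-g)\|\leq D$. With $a=f_v-g_v$ we then have
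\[
|g_u-s|\leq D,\qquad d\leq|a|+D,\qquad|g_v|\leq|f_v|+D\leq2|f_v|\leq\theta s/10.
\]
The added vector is $\eta(\theta u+v)$, so
\[
\big||\theta s+f_v|-|\theta s+g_v|\big|\leq D/\eta+\theta D\leq d/10.
\]
By \eqref{E:lin}, $|\re a|\leq|a|/5+d/10$. If $\F=\C$, the vector $u+iv$ gives
\[
\big||s-if_v|-|s-ig_v|\big|\leq2D\leq d/10,
\]
and so $|\im a|\leq|a|/5+d/10$. In both cases $|a|\leq2|a|/5+d/5$, that is, $|a|\leq d/3$. This contradicts $d\leq|a|+d/20$.
\end{proof}

\section{Curved, singular, and sparse examples}\label{S:ex}

We begin with an explicit family of quadrics.

\begin{proof}[Proof of Theorem \ref{T:curv}(2)]
Let $\mu=\kappa/4\geq1$, let $q(z)=z_1z_3-\mu z_2^2$, and let $K=\{z\in\F^3:q(z)=0\}$. If $f,g\in K$ and $z=(1-s)f+sg$, then $q(z)=-s(1-s)q(f-g)$. Hence $|q(z)|\leq\mu\|z-f\|\|z-g\|$.

We claim that $\|z\|\dist(z,K)\leq4|q(z)|$ for all $z\neq0$. If $|z_1|\geq\|z\|/2$, we reach $K$ by changing $z_3$ by $-q(z)/z_1$. The case $|z_3|\geq\|z\|/2$ is symmetric. Otherwise $|z_2|^2\geq\|z\|^2/2$, so $|q(z)|\geq\|z\|^2/4$, while $\dist(z,K)\leq\|z\|$. This proves the claim, and so $K$ has curvature at most $\kappa$.

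Take $u=e_1$ and $v=e_2$. As $(1,t,\mu t^2)\in K$, we have $v\in\Tan(u)$. If $f,g,\xi$ are as in \eqref{E:star} with $\xi_0=1/4$, then Lemma \ref{L:wedge} gives $f_v\neq0$ and
\[
\mu|f_v|^2=|f_u|\|f'\|\leq4\xi|f_u||f_v|.
\]
Thus Proposition \ref{P:curved} applies with $M=16/\kappa$ and every $0<\eta\leq1/4$.

The frame $Z$ does not depend on $\kappa$, so the frames $X_\eta$ have a universal upper frame bound $B_0$. For $C\geq80\sqrt{B_0/B}$, let $\eta=20\sqrt{B_0/B}/C$. Then $\sqrt{B/B_0}\,X_\eta$ has upper frame bound $B$ and does $C$-stable phase retrieval on $K$. Its squared distance to a family which fails phase retrieval on $K$ is less than $2(B/B_0)M^2\eta^4$, which is a universal multiple of $\kappa^{-2}C^{-4}B^{-1}$.
\end{proof}

For general cones we use the following known facts.
\begin{itemize}
\item[(a)] A connected, locally closed, semialgebraic subset of a Euclidean space is a $C^1$ submanifold if and only if its tangent and paratangent cones coincide at every point \cite{KLN}.
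\item[(b)] A semialgebraic set has a finite stratification into connected analytic submanifolds, and the strata which are relatively open have dense union \cite[Chapter 9]{BCR}.
\item[(c)] The tangent cones of a complex algebraic set are closed under multiplication by complex scalars \cite[\S8]{Ch}. Near a point where such a set is a $C^1$ submanifold, it is a complex submanifold \cite[\S2]{M}.
\end{itemize}

The next lemma is where the algebraic structure of $K$ rules out distant pairs with equal measurements.

\begin{lem}\label{L:shear}
Let $K$ be as in Theorem \ref{T:main}, let $u\in K\setminus\{0\}$, and let $v\notin\F u$. Suppose that $u+sv\notin K$ for some sequence of real numbers $s\to0$. Then there is $w=\pm v+\zeta_0u$, with $\zeta_0\in\R$, such that $\re(\alpha\overline\beta)>0$ whenever $\alpha u+\beta w\in K$ and $\beta\neq0$.
\end{lem}

\begin{proof}
Let $E=\{\zeta\in\F:v+\zeta u\in K\}$. If $\F=\R$, then $E$ is a finite union of points and intervals. By hypothesis it does not contain both a left and a right half-line, so it is bounded on one side. If $\F=\C$, then $E$ is a proper algebraic subset of $\C$, so it is finite. After replacing $v$ by $-v$ if necessary, we may choose $\zeta_0\in\R$ with $\zeta_0<\re\zeta$ for all $\zeta\in E$. Let $w=v+\zeta_0u$. If $\alpha u+\beta w\in K$ and $\beta\neq0$, then $\zeta_0+\alpha/\beta\in E$, so $\re(\alpha/\beta)>0$.
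\end{proof}

Replacing $v$ by $w$ does not change $\spn\{u,v\}$. Nor does it affect whether $v\in\Sec(u)$, or whether both of $\pm v$ lie in $\Tan(u)$.

We may also apply an invertible operator $T$ to $K$ and $(T^*)^{-1}$ to all frames. This preserves the frame coefficients. It changes stability constants, frame bounds, and sizes of perturbations by factors which depend only on $T$. Hence, whenever Lemma \ref{L:shear} applies, we may assume that $u,v$ are orthonormal and that \eqref{E:side} holds. We call this \emph{normalizing} $(u,v)$.

\begin{proof}[Proof of Theorem \ref{T:main}]
The lower bounds were proved in Section \ref{S:pos}.

\emph{The upper bound in (1).} Let $X$ be a frame which does $1$-stable phase retrieval on $H$. For large $C$, the frame $C^{-1}X$ has upper frame bound $1$ and does $C$-stable phase retrieval. Its squared distance to the zero family is $O(C^{-2})$.

\emph{The counterexample in (3).} Suppose that $K\setminus\{0\}$ is not a $C^1$ submanifold. Applying (a) to its finitely many components gives $u\in K\setminus\{0\}$ and $v\in\Sec(u)\setminus\Tan(u)$. Then $v\notin\F u$, and $u+sv\notin K$ for all small $s>0$. Normalize $(u,v)$. We still have $v\in\Sec(u)$, and at least one of $\pm v$ is not in $\Tan(u)$.

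We claim that $Z$ does stable phase retrieval on $K$. If not, there are $f_m,g_m\in K$ with $D_Z(f_m,g_m)/d(f_m,g_m)\to0$. By Lemmas \ref{L:wedge} and \ref{L:local},
\[
\frac{f_m}{\langle f_m,u\rangle}=u+b_mv+o(|b_m|),\qquad\frac{g_m}{\langle g_m,u\rangle}=u+c_mv+o(|c_m|),
\]
where $b_m$ and $c_m$ are nonzero scalars tending to $0$. These vectors belong to $K$.

If $\F=\R$, then $b_mc_m<0$ by Lemma \ref{L:wedge}, so both $v$ and $-v$ lie in $\Tan(u)$. If $\F=\C$, then some unimodular multiple of $v$ lies in $\Tan(u)$, and by (c) so do $v$ and $-v$. This contradiction proves the claim. As $Z$ is adapted to $(u,v)$, Lemma \ref{L:kill} provides the operators $S_m$. Rescaling $Z$ shows that $\vp_K(C)=0$ for all large $C$.

\emph{The upper bound in (2).} By (3) we may assume that $K\setminus\{0\}$ is a $C^1$ submanifold. We first find a point near which $K$ is analytic and at which its second fundamental form is nonzero.

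Suppose there is no such point. Then the tangent space is constant on each relatively open stratum in (b). It is continuous and takes finitely many values on a dense set, so it is constant on each component of $K\setminus\{0\}$. Consider a component with tangent space $V$. Since $K$ is a cone, each point lies in its own tangent space. So the component is contained in $V$, and it is open and closed in $V\setminus\{0\}$. As $K=-K$, it follows that $V\subseteq K$. Two different such subspaces meet only at $0$, and they are complex subspaces if $\F=\C$ by (c). Thus $K$ is flat, contrary to assumption.

Let $u$ be such a point, which we may take to be a unit vector, and let $V$ be the tangent space at $u$. Near $u$, the set $K$ is the graph of an analytic map $\varphi$ from a neighborhood of $u$ in $V$ to $V^\perp$. This map is holomorphic if $\F=\C$. We have
\[
\varphi(u+h)=A(h)+o(\|h\|^2),
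\]
where $A$ is a nonzero quadratic map over $\F$. The derivative of $\varphi$ vanishes along the ray through $u$, so $A(h+\zeta u)=A(h)$ for all $\zeta\in\F$. Choose a unit vector $v\in V\cap u^\perp$ with $A(v)\neq0$, and let $P=\spn\{u,v\}$. Note that $v\in\Tan(u)$.

We claim that there are $c,\tau>0$ such that
\begin{equation}\label{E:contact}
\|f\|\dist(f,P)\geq c\,\dist(f,\F u)^2\quad\text{for all }f\in K\text{ with }\dist(f,\F u)\leq\tau\|f\|.
\end{equation}
By homogeneity we may assume that $f=u+h+\varphi(u+h)$ with $h\in V\cap u^\perp$ small. Then $\|f\|\geq1$, $\dist(f,\F u)\leq2\|h\|$, and
\[
\dist(f,P)^2=\dist(h,\F v)^2+\|\varphi(u+h)\|^2.
\]
As $A(\beta v)=\beta^2A(v)$, there is $c_1>0$ such that every $h$ satisfies $\dist(h,\F v)\geq c_1\|h\|$ or $\|A(h)\|\geq c_1\|h\|^2$. In either case $\dist(f,P)\geq c_1\|h\|^2/2$ for small $h$. This proves \eqref{E:contact}.

By \eqref{E:contact}, $u+sv\notin K$ for small $s\neq0$, so we may normalize $(u,v)$. This preserves \eqref{E:contact}, with new constants $c$ and $\tau\leq1$. Let $\xi_0$ be given by Lemma \ref{L:local} for $\tau/2$, and let $f,g,\xi$ be as in \eqref{E:star}. Then $0<|f_v|\leq\tau|f_u|/2$ and $\|f'\|\leq4\xi|f_v|\leq|f_v|$. Hence $\dist(f,\F u)\leq\tau\|f\|$ and $\|f\|\leq2|f_u|$, and \eqref{E:contact} gives
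\[
c|f_v|^2\leq\|f\|\|f'\|\leq8\xi|f_u||f_v|.
\]
Thus \eqref{E:star} holds with $M=8/c$. The frames $X_\eta$ of Proposition \ref{P:curved} have an upper frame bound $B_0$ which is independent of $\eta$. Taking $B_0^{-1/2}X_\eta$ with $\eta=20\sqrt{B_0}/C$ gives $\vp_K(C)\lesssim C^{-4}$.
\end{proof}

For sparse vectors we can choose $u$ and $v$ so that all constants are independent of the dimension.

\begin{proof}[Proof of Theorem \ref{T:sparse}(2)]
There are universal constants $c_0$ and $C_0$ such that every real or complex Hilbert space of dimension $N$ has a Parseval frame of at most $c_0N$ vectors which does $C_0$-stable phase retrieval. One may take the canonical Parseval frame associated to a Gaussian frame; see \cite{XXX}. Put
\[
u=e_1,\qquad v_1=\frac{e_2+\dots+e_k}{\sqrt{2k-2}},\qquad v_2=\frac{e_{k+1}+\dots+e_{2k-1}}{\sqrt{2k-2}},\qquad v=v_1+v_2.
\]
Let $(a_i)$ and $(b_i)$ be such Parseval frames for $u^\perp$ and $v^\perp$, and let
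\[
X=2^{-1/2}\big((a_i)\sqcup(b_i)\sqcup\{u,v\}\big).
\]
The frame operator of $X$ is $\frac12(Q_u+Q_v+uu^*+vv^*)=I$. So $X$ is Parseval, and it has at most $2c_0n+2$ vectors.

Let $1\leq r\leq k-1$, and let $f,g\in\Sigma_{2k-1-r}$ with $d(f,g)>0$. Put $\xi=\sqrt2\,C_0D_X(f,g)/d(f,g)$. We claim that $4\xi\geq\sqrt{r/(2k-2)}$.

The claim is clear if $\xi>1/4$. Otherwise Lemma \ref{L:wedge} applies, and gives $f_u\neq0$, $f_v\neq0$, and $\|f'\|\leq4\xi|f_v|$. As the first coordinate of $f$ is nonzero, $f$ vanishes on at least $r$ of the coordinates $2,\dots,2k-1$. On those coordinates $f'$ equals $-f_vv$. Hence $\|f'\|\geq|f_v|\sqrt{r/(2k-2)}$, which proves the claim. Thus $X$ does $8C_0\sqrt{k/r}$-stable phase retrieval on $\Sigma_{2k-1-r}$.

Now let $t>0$, and consider the $k$-sparse vectors $f=u+tv_1$ and $g=u-tv_2$. They have different supports, so $d(f,g)>0$. We have $f-g=tv$ and $f+g=2u+tw$, where $w=v_1-v_2$ is a unit vector orthogonal to $u$ and $v$. Let $U$ rotate $\spn\{u,w\}$ through the angle $\arctan(t/2)$, taking $u$ to a multiple of $f+g$, and let $U$ fix the orthogonal complement of this plane.

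Each $x_j$ is orthogonal to $u$ or to $v$, and $Uv=v$. So each $Ux_j$ is orthogonal to $f+g$ or to $f-g$. By \eqref{E:pol}, the frame $(Ux_j)_{j\in J}$ fails phase retrieval on $\Sigma_k$. Finally, as $X$ is Parseval,
\[
\sum_{j\in J}\|x_j-Ux_j\|^2=\|I-U\|_{HS}^2\leq t^2/2.\qedhere
\]
\end{proof}

\section{Stability comparisons}\label{S:comp}

Balan \cite{B} measures stability using squared magnitudes. Restricting his definition to a cone $K$, let $a_0(X,K)$ be the largest $a\geq0$ such that
\begin{equation}\label{E:a0}
\sum_{j\in J}\big||\langle f,x_j\rangle|^2-|\langle g,x_j\rangle|^2\big|^2\geq a\Big(\|f-g\|^2\|f+g\|^2-4(\im\langle f,g\rangle)^2\Big)\quad\text{for all }f,g\in K.
\end{equation}
For $K=H$, the condition $a_0>0$ is equivalent to stable phase retrieval, and the two constants are compared in \cite[Section 3]{AFGLS}. On a cone, it is Balan's constant which detects whether a perturbation can be tolerated.

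\begin{prop}\label{P:a0}
Let $K$ be a cone and let $X$ be a frame. Then $a_0(X,K)>0$ if and only if every sufficiently small perturbation of $X$ does phase retrieval on $K$.
\end{prop}

\begin{proof}
Both sides of \eqref{E:a0} are unchanged when $g$ is multiplied by a unimodular scalar, so it suffices to consider $\langle f,g\rangle\geq0$. By \eqref{E:pol},
\[
a_0(X,K)=\inf\sum_{j\in J}\big(\re\langle u,x_j\rangle\overline{\langle v,x_j\rangle}\big)^2,
\]
where the infimum is over $u=(f+g)/\|f+g\|$ and $v=(f-g)/\|f-g\|$, with $f\neq g$ in $K$ and $\langle f,g\rangle\geq0$. As $u$ and $v$ are unit vectors, $a_0(X,K)$ is continuous in $X$. Its positivity implies phase retrieval on $K$, which proves one direction.

Suppose that $a_0(X,K)=0$. By compactness, $X$ is adapted to a limit $(u,v)$ of such pairs, and $\langle u,v\rangle$ is real. If $u$ and $v$ were linearly dependent, then $v=\pm u$. This would make $u$ orthogonal to every $x_j$, which is impossible for a frame. So, after scaling the pairs $f,g$ to have $\|f+g\|=2$, Lemma \ref{L:kill} gives arbitrarily small perturbations of $X$ which fail phase retrieval on $K$.
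\end{proof}

Combining this with Theorem \ref{T:main}(3) gives the following.

\begin{cor}
Let $K$ be a semialgebraic cone in $\R^n$ or a complex algebraic cone in $\C^n$. Every frame $X$ which does stable phase retrieval on $K$ satisfies $a_0(X,K)>0$ if and only if $K\setminus\{0\}$ is a $C^1$ submanifold.
\end{cor}

In particular, the Parseval frames of Theorem \ref{T:sparse}(2) do stable phase retrieval on $\Sigma_k$ with a universal constant, and yet satisfy $a_0(X,\Sigma_k)=0$.

\end{document}
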